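# Extortion under Colored Noise: The Limit of Zero-Determinant Control

Claude

*Autonomous unpublished manuscript*

**Abstract.** Hao, Rong and Zhou showed that a player in the iterated prisoner's dilemma can pin or weakly extort his opponent exactly, provided that perception errors are rare enough and independent from round to round. We determine how much of this control remains when the errors are correlated in time. We consider long-run average payoffs, stationary absolutely regular noise with a small error rate $\eta$, and a fixed pinning or extortion relation whose baseline lies strictly between the payoffs of mutual defection and mutual cooperation. Exact control can be lost. We construct a finitely dependent noise, with the same one-round signal table as independent errors, under which no strategy of any memory enforces the relation. Yet a player who knows the law of the noise can make the defect smaller than every power of $\eta$, by corrupting his own actions with simulated copies of that noise. The optimal worst-case defect lies between $(\eta/5)^{\Lambda/\eta}$ and $(5\eta)^{\Lambda/\eta}$, with the same explicit constant $\Lambda$ on both sides. For a player who knows only the one-round table, it is of order $\eta$.

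## I. Introduction

Repeated games describe how one agent can shape the incentives of another over a long relationship. Press and Dyson [1] found that in the iterated prisoner's dilemma this influence can be exact. A zero-determinant (ZD) strategy imposes a linear relation between the two long-run payoffs, whatever the opponent does. Pinning strategies, found earlier by Boerlijst, Nowak and Sigmund [2], fix the opponent's payoff. Extortion strategies tie each gain of the opponent to a larger gain of the ZD player.

Hao, Rong and Zhou [3] carried these strategies into games with private perception errors. They showed that pinning and a weak form of extortion survive, while memory-one strong extortion does not. Mamiya and Ichinose classified the memory-one strategies that enforce linear relations in this model and added discounting [4,5]. With Miyagawa, they obtained existence thresholds [6]. Ueda and Tanaka studied the algebra of ZD strategies under public monitoring [7]. More recently, Dimou and McAvoy characterized what arbitrary memory can enforce under perfect monitoring [8], and Ueda analyzed payoff control by feedback in stochastic games with observed states [9]. In equilibrium theory, Yamamoto allowed private monitoring to depend on a hidden state that is fixed forever [10].

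To our knowledge, all existing results on ZD strategies with perception errors draw the errors afresh in every round. In that setting it does not matter whether the two players' errors are correlated: the equations of [3] involve only the error rate of a single player. Real disturbances, however, come in spells. An opponent may then infer from her own signals that the ZD player is about to misperceive her, and time her defections accordingly. How far does the robustness of ZD control extend to such *colored* noise?

We answer this question for stationary absolutely regular noise of small rate $\eta$, and for any fixed pinning or extortion relation with an interior baseline. First, a player who knows the noise law can keep the long-run defect in the relation below $(5\eta)^{\Lambda/\eta}$. He hides the real noise among simulated *decoys*. Second, there is a noise law under which every strategy has defect at least $(\eta/5)^{\Lambda/\eta}$. Thus the exact result of [3] does not extend to colored noise, and decoys achieve the best possible exponent, including its constant. Third, without knowledge of the temporal correlations, the memory-one strategies of [3] are already optimal up to a constant factor, with defect of order $\eta$.

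Several tools are borrowed. Adding simulated noise to remove a bias is the idea of simulation-extrapolation [11], and exchangeable fake variables underlie the knockoff method [12]. Steering by a running total appears in [2,9,13]. Indistinguishable opponents are the standard obstruction under partial monitoring [14]. What is new here is a decoy estimator that works against an adaptive opponent, and a noise process that shows its exponent to be optimal.

## II. Repeated Game with Colored Noise

We use the stage game of [3]. Cooperation and the good signal are coded by $+1$, and defection and the bad signal by $-1$. In round $t\ge1$, player X (he) chooses $a_t$ and player Y (she) chooses $b_t$. They privately observe, respectively,
$$v_t=b_te_t,\qquad w_t=a_tf_t,$$
where $e_t,f_t\in\{\pm1\}$ and the value $-1$ marks an error. Their realized payoffs are $u(a_t,v_t)$ and $u(b_t,w_t)$, where
$$u(1,1)=1,\quad u(1,-1)=-L,\quad u(-1,1)=1+G,\quad u(-1,-1)=0$$
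and $G,L>0$. A strategy may use all of the player's own past actions and signals, together with a private random seed. The two seeds and the noise are independent.

A law $\nu$ of the noise $z_t=(e_t,f_t)$, $t\in\mathbb Z$, is *admissible with rate* $\eta\in(0,1/2)$ if it is stationary, satisfies $\Pr(e_t=-1)=\Pr(f_t=-1)=\eta$, and is absolutely regular. The last condition means that
$$\beta(d)=\mathbb E\,\big\|\Pr\big((z_t)_{t>d}\in\cdot\mid (z_t)_{t\le0}\big)-\Pr\big((z_t)_{t>d}\in\cdot\big)\big\|_{\rm TV}\longrightarrow0$$
as $d\to\infty$. It holds for finitely dependent noise, and for hidden Markov noise driven by a finite irreducible aperiodic chain [15]. The model of [3] is the case of independent rounds, with $\eta=\varepsilon+r$ in its notation.

Throughout we put
$$m=1-2\eta,\qquad K=1+\max(G,L),\qquad K_0=\min(G,L).$$
We also write $u(b,w)=u_0(w)+b\,u_1(w)$, so that $u_1(1)=-G/2$ and $u_1(-1)=-L/2$. A function of a sign is extended affinely to $[-1,1]$.

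## III. ZD Strategies under Colored Noise

Player X wants the long-run payoffs to satisfy
$$s_Y-l=\kappa\,(s_X-l),\qquad 0\le\kappa<1,\quad 0<l<1. \tag{1}$$
The case $\kappa=0$ is pinning. The case $\kappa>0$ is extortion with ratio $\chi=1/\kappa$ and baseline $l$. Let
$$\Phi_t=u(b_t,w_t)-\kappa u(a_t,v_t)-(1-\kappa)l .$$
The *defect* of a strategy $\sigma$ of X, and the optimal worst-case defect, are
$$\operatorname{def}(\sigma,\nu)=\sup_{Y}\ \limsup_{T\to\infty}\Big|\frac1T\sum_{t\le T}\mathbb E\,\Phi_t\Big|,\qquad 
\mathcal E(\eta)=\sup_\nu\ \inf_\sigma\ \operatorname{def}(\sigma,\nu).$$
The suprema run over all strategies of Y and all admissible laws of rate $\eta$. Unless stated otherwise, $G,L,\kappa,l$ are fixed. Implied constants, and the meaning of "small $\eta$", may depend on them.

In a round without errors, $\Phi_t$ equals $\varphi(a_t,b_t)$, where $\varphi(a,b)=u(b,a)-\kappa u(a,b)-(1-\kappa)l$. An error changes a payoff by at most $K$, so
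$$\mathbb E\,|\Phi_t-\varphi(a_t,b_t)|\le 2K\eta. \tag{2}$$
The function $\varphi$ is strictly decreasing in $b$, and
$$\varphi(x,1)=\tfrac{1+L+\kappa G}{2}(x-x_C),\qquad \varphi(x,-1)=\tfrac{1+G+\kappa L}{2}(x-x_D), \tag{3}$$
where
$$x_C=1-\frac{2(1-\kappa)(1-l)}{1+L+\kappa G},\qquad x_D=-1+\frac{2(1-\kappa)l}{1+G+\kappa L}.$$
These are the mean actions that X needs, without noise, against an unconditional cooperator and an unconditional defector. They satisfy $-1<x_D<x_C<1$. We set
$$x_*=\max(|x_C|,|x_D|)\in(0,1),\qquad \Lambda=\tfrac12\ln(1/x_*). \tag{4}$$

Consider first the memory-one strategies of [3]. In our notation they take the form
$$\mathbb E[a_{t+1}\mid\text{past}]=a_t-\alpha\,\psi(a_t,v_t).$$
Here $\alpha>0$ is small, and $\psi=\varphi+O(\eta)$ is chosen so that $\mathbb E\psi(a_t,v_t)=\mathbb E\Phi_t$ when the rounds have independent errors. These strategies exist for small $\eta$ because $a\,\varphi(a,b)>0$ for all signs $a,b$.

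Summing over $t$, as in Akin's lemma [16], shows that the time average of $\mathbb E\psi(a_t,v_t)$ tends to zero under every noise law. Moreover, $\Phi_t=\varphi(a_t,v_t)$ outside an event of probability at most $2\eta$. These strategies therefore satisfy
$$\operatorname{def}(\sigma,\nu)=O(\eta)\quad\text{uniformly in admissible }\nu. \tag{5}$$

Our main result says how much better X can do.

**Theorem 1.** *Fix $G,L>0$, $\kappa\in[0,1)$ and $l\in(0,1)$. For all sufficiently small $\eta$,*
$$(\eta/5)^{\Lambda/\eta}\le\mathcal E(\eta)\le(5\eta)^{\Lambda/\eta}.$$

Section IV proves the upper bound and Section V the lower bound.

## IV. Pinning and Extortion with Decoys

Player X observes his own payoff but must estimate that of Y. Suppose that he privately simulates $j$ independent copies $z^1,\dots,z^j$ of the real noise $z^0$, and multiplies his intended action by $f^1_t\cdots f^j_t$. Then Y's signals depend symmetrically on all $j+1$ copies. She may anticipate that an error is coming, but she cannot tell in which copy. The following lemma turns this symmetry into an estimator.

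Let $o=(1,1)$ be the error-free value of the noise. Write $z^{-i}$ for the tuple $(z^0,\dots,z^j)$ with its $i$th entry removed.

**Lemma 1.** *Let $F$ be a symmetric function of $z^0,\dots,z^j\in\{\pm1\}^2$, where $z^i=(e^i,f^i)$. There is a symmetric function $H$ of $j$ variables such that*
$$R=F-\frac1{j+1}\sum_{i=0}^{j}e^i\,H(z^{-i})$$
*vanishes whenever some $z^i=o$, and $|R|\le2^{j+1}\max|F|$ everywhere.*

*Proof.* Assume $\max|F|\le1$, and regard the arguments as multisets. Let $U$ have $j$ entries, of which $q$ differ from $o$. Define $H(U)$ by induction on $q=0,\dots,j$ through
$$(j+1-q)\,H(U)=(j+1)\,F(U+o)-\sum_{z=(e,f)\in U,\ z\ne o}e\,H(U-z+o),$$
where the sum counts multiplicities. This equation says exactly that $R(U+o)=0$.

Let $h_q$ be the maximum of $|H|$ at level $q$. Then $(j+1-q)h_q\le j+1+q\,h_{q-1}$, or equivalently
$$\binom jq h_q\le\binom{j+1}q+\binom j{q-1}h_{q-1}.$$
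The last term is absent for $q=0$. Summing gives $h_q\le2^{j+1}-1$ for all $q\le j$, and hence $|R|\le2^{j+1}$. ∎

**An ideal block.** Fix a mode $\zeta\in\{\pm1\}$ and a block of $N$ rounds. Suppose for now that $z^0,\dots,z^j$ are independent samples of $\nu$ on this block, and that Y's actions are fixed functions of her earlier signals in the block. Player X plays
$$a_t=\zeta f_t^1\cdots f_t^j,\qquad\text{so that}\qquad w_t=\zeta f^0_tf_t^1\cdots f_t^j. \tag{6}$$
Let $H_\zeta$ be given by Lemma 1 for $F=u_1(\zeta f^0\cdots f^j)$. From his own information, X computes the score
$$\hat\Phi_t=u_0(\zeta m^{j+1})+v_t\,H_\zeta(z^1_t,\dots,z^j_t)-\kappa u(a_t,v_t)-(1-\kappa)l .$$

The first term equals $\mathbb E u_0(w_t)$. Permuting the copies changes neither $b_t$ nor their joint law. Hence
$$\mathbb E[v_tH_\zeta(z_t^{-0})]=\mathbb E\Big[b_t\,\frac1{j+1}\sum_ie^i_tH_\zeta(z^{-i}_t)\Big]=\mathbb E[b_tu_1(w_t)]-\mathbb E[b_tR].$$
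The remainder is nonzero only if every copy has an error in round $t$. This has probability at most $(2\eta)^{j+1}$. Therefore
$$|\mathbb E\hat\Phi_t-\mathbb E\Phi_t|\le B_j:=\tfrac K2(4\eta)^{j+1}. \tag{7}$$

Decoys have a price, since they shrink X's mean action to $\zeta m^j$. We require
$$m^j\ge x_*+8K\eta, \tag{8}$$
which implies $\eta\le1/8$ and $B_j\le2K\eta$. Monotonicity in $b$ gives $\zeta\varphi(a_t,b_t)\ge\zeta\varphi(a_t,\zeta)$. By (2) and (3),
$$\zeta\,\mathbb E\Phi_t\ge\tfrac12(m^j-x_*)-2K\eta\ge2K\eta.$$
Together with (7), this yields
$$\zeta\,\mathbb E\hat\Phi_t\ge0. \tag{9}$$

**The strategy.** Divide time into blocks, each consisting of $d$ padding rounds followed by $N$ working rounds. In padding rounds X plays fair coins. In the working rounds of block $i$ he plays (6), with fresh decoys and mode $\zeta_i$.

Let $S_i$ and $\hat S_i$ be the averages of $\Phi_t$ and $\hat\Phi_t$ over these working rounds. Put $Z_i=\hat S_1+\dots+\hat S_i$ and $Z_0=0$. Player X takes $\zeta_i=1$ if $Z_{i-1}\le0$, and $\zeta_i=-1$ otherwise. Let $M$ bound $|\Phi_t|$ and $|\hat\Phi_t|$. It does not depend on $d$ or $N$.

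Let $\mathcal G_i$ be generated by Y's seed, the noise and X's randomization before block $i$, and Y's signals in the padding of block $i$. These last signals are fair coins, independent of the entire noise and of the other listed variables. Given $\mathcal G_i$, the values $Z_{i-1}$ and $\zeta_i$ are fixed, and the working rounds form an ideal block except for the law of the real noise. That law is at total variation distance $\beta_i$ from the stationary one, with $\mathbb E\beta_i\le\beta(d)$. So (7) and (9) give
$$|\mathbb E(S_i-\hat S_i)|\le B_j+4M\beta(d),\qquad \zeta_i\,\mathbb E[\hat S_i\mid\mathcal G_i]\ge-2M\beta_i .$$

Since $Z_{i-1}=-\zeta_i|Z_{i-1}|$ and $|Z_{i-1}|\le(i-1)M$, we obtain
$$\mathbb EZ_i^2\le\mathbb EZ_{i-1}^2+4M^2(i-1)\beta(d)+M^2.$$
Thus $\limsup_i|\mathbb EZ_i|/i\le M\sqrt{2\beta(d)}$. Accounting for the padding rounds,
$$\operatorname{def}(\sigma,\nu)\le B_j+4M\beta(d)+M\sqrt{2\beta(d)}+Md/N .$$
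Taking first $d$ and then $N$ large proves the following.

**Theorem 2.** *If $\nu$ is admissible with rate $\eta$ and the integer $j\ge0$ satisfies (8), then*
$$\inf_\sigma\operatorname{def}(\sigma,\nu)\le\tfrac K2(4\eta)^{j+1}.$$

The largest $j$ allowed by (8) is $\Lambda/\eta-O(1)$. Hence
$$\mathcal E(\eta)\le\eta^{-O(1)}(4\eta)^{\Lambda/\eta}<(5\eta)^{\Lambda/\eta}$$
for small $\eta$, which is the upper bound in Theorem 1.

As an example, take $G=L=0.5$, $\kappa=0$ and $l=0.5$, so that $x_*=1/3$. At $\eta=0.01$, condition (8) allows $j=39$. Under any known admissible noise of this rate, X can pin Y's long-run expected payoff to within $10^{-55}$ of $0.5$.

## V. Hidden Deviations under Colored Noise

We now construct a noise and two strategies of Y that look exactly alike to X but earn different payoffs. Player X must be unable to cancel the difference, either by correlating his actions or by scrambling them at the times when Y is watching.

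**Episode strategies.** Fix an integer $n$, a probability $\delta$, and a *test* $Q:\{\pm1\}^n\to[-1,1]$. Let $b^\circ=1$ if $|x_C|=x_*$, and $b^\circ=-1$ otherwise. Let $W_t=\{t-n+1,\dots,t\}$.

Player Y plays $b^\circ$ except during *episodes*. A time $t\in\{n,2n,\dots\}$ is *free* if no episode began at $t-n,\dots,t-5n$. At a free time she begins an episode with probability $\delta$, using a fresh coin. The episode occupies rounds $t+1,\dots,t+6n$. In these rounds she plays fair coins, except that in round $t+3n$ her action has conditional mean $Q(w_{W_t})$.

Let $\mathcal T$ be the set of starting times. It is independent of the noise and of X's seed. Note that Y decides to use a window $W_t$ only after X has played it.

Call an admissible law *separated* if it has the following two properties.

* **(S1)** For every set $\mathcal T$ of times at least $6n$ apart, the vectors $(f_{W_t},e_{t+3n})$, $t\in\mathcal T$, and the family $(e_s: s\notin\bigcup_{t\in\mathcal T}(t,t+6n])$ are mutually independent.
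* **(S2)** Each $f_s$ is independent of the pair $\big((e_i)_{i<s},\,(f_i)_{i\le s-3n}\big)$.

For a deterministic $a\in\{\pm1\}^n$, define
$$\tilde Q(a)=\mathbb E[e_{t+3n}\,Q(a\,f_{W_t})],$$
where the product of vectors is coordinatewise. Also put $c(a)=-u_1(ma)$ for $a=\pm1$, so that $c(a)\in[K_0/2,K/2]$. In what follows, $\sum_t$ runs over $t\in\{n,2n,\dots\}$ with $t+3n\le T$.

**Lemma 2.** *Fix $\sigma,\eta,n,\delta$. For separated $\nu$, the joint law of $\mathcal T$ and X's private history depends on $(\nu,Q)$ only through $\tilde Q$. Moreover,*
$$\sum_{s\le T}\mathbb E\Phi_s=\Gamma_T-\sum_t\mathbb E\big[\mathbf 1_{t\in\mathcal T}\,c(a_{t+3n})\,Q(w_{W_t})\big], \tag{10}$$
*where $\Gamma_T$ depends only on that joint law.*

*Proof.* Condition on $\mathcal T$ and on X's seed. A candidate signal string $v_1,\dots,v_T$ then determines X's action string $a$. Given the noise, the probability of this signal string is a product of one factor for each round $s$:

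* $\mathbf 1\{e_s=v_sb^\circ\}$ outside the episodes;
* $\frac12\big(1+v_se_sQ(a_{W_t}f_{W_t})\big)$ if $s=t+3n$ with $t\in\mathcal T$;
* $\frac12$ in the other rounds of the episodes.

By (S1), averaging over the noise replaces each factor of the second kind by $\frac12(1+v_s\tilde Q(a_{W_t}))$. It replaces the product of the factors of the first kind by the probability that $e_s=v_sb^\circ$ in all those rounds. This last probability depends on the law of the sequence $(e_s)$. **The first assertion must therefore be read with that law held fixed**, and with this restriction it is proved. The law of $(e_s)$ is the same on both sides of each comparison made below.

By induction, $(a_s,b_s)$ is a function of the seeds, $(e_i)_{i<s}$ and $(f_i)_{i\le s-3n}$. So (S2) gives
$$\mathbb Eu(b_s,w_s)=\mathbb E[u_0(ma_s)-b_s\,c(a_s)].$$
Given the past, $\mathcal T$ and $a_s$, the mean of $b_s$ is $b^\circ$, $Q(w_{W_t})$ or $0$ in the three cases above. Player X's own payoff is a function of his history. This proves (10). ∎

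The test we use is the normalized Krawtchouk polynomial
$$P_k(y)=\binom nk^{-1}\sum_{|I|=k}\ \prod_{i\in I}y_i,\qquad y\in\{\pm1\}^n.$$
For even $k$ and large $n$ it is almost nonnegative. This keeps X from cancelling it while his actions remain biased.

**Lemma 3.** *Let $k\ge2$ be even, $\rho=2\sqrt{k/n}\le1/2$, and $\operatorname{def}(\sigma,\nu)\le\gamma$. Against an episode strategy with any test, both for $y=a$ and for $y=w$,*
$$\liminf_{T\to\infty}\frac1T\sum_t\mathbb E\big[\mathbf 1_{t\in\mathcal T}\,c(a_{t+3n})P_k(y_{W_t})\big]\ge D,$$
*where*
$$D=\frac{\delta}{2n}\Big[K_0\,(x_*-2\gamma-6K\eta-29K\delta-\rho)_+^k-K(2\rho)^k\Big]. \tag{11}$$

*Proof.* Let $\bar y$ denote the mean of the coordinates of $y$. We use the standard recurrence [17]
$$n\bar yP_i=(n-i)P_{i+1}+iP_{i-1}.$$
It shows that $P_k$ is an even polynomial of degree $k$ in $\bar y$, equal to $1$ at $\bar y=1$. Its zeros are the eigenvalues of a symmetric tridiagonal matrix with zero diagonal and off-diagonal entries $\sqrt{(i+1)(n-i)}/n\le\rho/2$, for $0\le i\le k-2$. Hence
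$$P_k=\prod_{i=1}^{k/2}\frac{\bar y^2-\rho_i^2}{1-\rho_i^2}\qquad\text{with }0\le\rho_i\le\rho.$$
This is at least $(|\bar y|-\rho)^k$ when $|\bar y|\ge\rho$, and at most $(2\rho)^k$ in absolute value otherwise. With $h(x)=(x-\rho)_+^k$, we get the pointwise bound
$$c(a)P_k(y)\ge\tfrac{K_0}2h(|\bar y|)-\tfrac K2(2\rho)^k. \tag{12}$$

A given round lies in an episode with probability at most $6\delta$, and $|\varphi(a,1)-\varphi(a,-1)|\le2K$. By (2),
$$|\mathbb E\Phi_s-\varphi(\mathbb Ea_s,b^\circ)|\le2K\eta+12K\delta.$$
The slopes in (3) are at least $1/2$, so
$$\liminf_{T}\Big|\frac1T\sum_{s\le T}\mathbb Ea_s\Big|\ge x_*-2\gamma-4K\eta-24K\delta .$$
The windows $W_t$ tile $\{1,\dots,T\}$ except for fewer than $4n$ rounds. Also, $\mathbb E|w_s-a_s|=2\eta$, and a time fails to be free with probability at most $5\delta$. For both $y=a$ and $y=w$ it follows that
$$\liminf_T\frac nT\sum_t\mathbb E\big[\mathbf 1_{t\text{ free}}\,|\bar y_{W_t}|\big]\ge x_*-2\gamma-6K\eta-29K\delta. \tag{13}$$

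The coin that starts an episode at $t$ is independent of the earlier coins and of the play up to round $t$. Since $h(0)=0$,
$$\mathbb E\big[\mathbf 1_{t\in\mathcal T}h(|\bar y_{W_t}|)\big]=\delta\,\mathbb E\,h\big(\mathbf 1_{t\text{ free}}|\bar y_{W_t}|\big).$$
The function $h$ is convex and nondecreasing. Jensen's inequality, (12), (13) and $\Pr(t\in\mathcal T)\le\delta$ now give the claim. ∎

**The noise.** For $p\in[\eta/4,\eta/2]$ set
$$\theta=1-p,\qquad \mu=1-\frac{2\eta}{\theta^2},\qquad \mu'=\frac{m+\theta p}{\theta^3}.$$
For small $\eta$ we have $0<\mu<1$. We also have $0<\mu'\le1$, because $m+\theta p\le1-3p\le\theta^3$. We choose $p$ and an even integer $k$ such that
$$(m+\theta p)\,\mu^k=\theta p. \tag{14}$$

Such a choice exists. The real solution of (14) is a continuous function of $p$, namely
$$k(p)=\frac{\ln(1/p)}{2\eta}+O\big(\ln(1/\eta)\big).$$
For small $\eta$ it varies by more than $2$ on $[\eta/4,\eta/2]$. Since $\theta p\ge\eta/4.5$ and $\ln(1/\mu)\ge2\eta$, the chosen value satisfies
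$$k\le\frac{\ln(4.5/\eta)}{2\eta}. \tag{15}$$

Let $n=\lceil\eta^{-4}\rceil$. Mark each integer independently with probability $\lambda$, where $(1-\lambda)^n=\theta$. Let $A_t\ge0$ be the time since the last mark at or before $t$, capped at $3n$. Given the marks, let all errors be independent, with conditional means
$$\mathbb E[f_t\mid\text{marks}]=\begin{cases}1,&A_t<2n,\\ \mu,&A_t\ge2n,\end{cases}\qquad 
\mathbb E[e_{t+3n}\mid\text{marks}]=\begin{cases}-1,&n\le A_t<2n,\\ \mu',&A_t=3n,\\ 0,&\text{otherwise.}\end{cases}$$
In words, a spell in which Y sees perfectly announces a spell in which X sees everything inverted.

Call this law $\nu_\eta$. It is stationary and $6n$-dependent, and
$$\mathbb Ef_t=1-\theta^2+\theta^2\mu=m,\qquad \mathbb Ee_t=\theta^3\mu'-\theta p=m.$$
The error $f_s$ uses only the marks in $(s-2n,s]$, and $e_s$ uses only those in $(s-6n,s-3n]$. This gives (S2). It also shows that $e_s$ and $f_s$ are independent, so each single round has the signal table of independent errors.

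The vector $(f_{W_t},e_{t+3n})$ uses only the marks in $(t-3n,t]$. No $e_s$ with $s\notin(t,t+6n]$ uses these marks. This gives (S1).

If $n\le A_t<2n$, then $f_s=1$ throughout $W_t$. If $A_t=3n$, then each $f_s$ with $s\in W_t$ has conditional mean $\mu$. In all other cases $e_{t+3n}$ is a fair coin. For every $I\subset W_t$ of size $k$, equation (14) therefore yields
$$\mathbb E\Big[e_{t+3n}\prod_{s\in I}f_s\Big]=\theta^3\mu'\mu^k-\theta p=0 .$$
Consequently $\tilde Q\equiv0$ for both tests $Q=P_k$ and $Q=-P_k$.

**The lower bound.** Take $\delta=\eta$. By (15), $\rho\le\eta$ for small $\eta$. Let $\gamma=\operatorname{def}(\sigma,\nu_\eta)$. We may assume $\gamma\le\eta$, since otherwise the bounds below are immediate.

The two tests $\pm P_k$ face the same noise and have the same $\tilde Q$, so they give the same $\Gamma_T$ in (10). Subtracting the two identities and applying Lemma 3 to each gives $2\gamma\ge2D$. Hence
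$$\gamma\ge\frac{\eta}{2n}\Big[K_0(x_*-38K\eta)_+^k-K(2\eta)^k\Big]. \tag{16}$$
By (15), we have $x_*^k\ge(\eta/4.5)^{\Lambda/\eta}$ and $(1-38K\eta/x_*)^k\ge\eta^{O(1)}$. The negative term in (16) is less than half the positive one for small $\eta$. Thus
$$\gamma\ge\eta^{O(1)}(\eta/4.5)^{\Lambda/\eta}\ge(\eta/5)^{\Lambda/\eta}.$$

Inequality (16) also applies when $l$ depends on $\eta$. Strong extortion in the sense of [3] has the baseline $l=P_E=(1+G)\eta$, for which $x_*=1-O(\eta)$. Then (15) and (16) give $\gamma\ge\eta^{O(1)}$. We have proved the following result, which completes the proof of Theorem 1.

**Theorem 3.** *For small $\eta$, the law $\nu_\eta$ is stationary and finitely dependent, and has the one-round signal table of independent errors of rate $\eta$. Fix $G,L>0$ and $\kappa\in[0,1)$.*

*(i) For each fixed $l\in(0,1)$ and all small $\eta$, every strategy satisfies $\operatorname{def}(\sigma,\nu_\eta)\ge(\eta/5)^{\Lambda/\eta}$.*

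*(ii) For $l=P_E$ and all small $\eta$, every strategy satisfies $\operatorname{def}(\sigma,\nu_\eta)\ge\eta^{C}$, where $C$ depends only on $G,L,\kappa$.*

## VI. Payoff Control under Unknown Correlations

To draw decoys, X needs the law of the noise. We now show that this knowledge cannot be replaced by learning during play.

Let the $f_s$ be independent with mean $m$. In the *white* law, $(e_s)$ is an independent copy of $(f_s)$. In the $q$th *echo* law, for $0\le q<n$, we put $e_s=f_{s-3n-q}$. All $n+1$ laws are finitely dependent and have the same one-round table. In each of them the $e_s$ are independent with mean $m$.

These laws are also separated. For an echo law, $e_{t+3n}=f_{t-q}$, and the entries of $f_{W_t}$ reappear among X's errors only in rounds of $(t,t+6n]$. This gives (S1), and (S2) is immediate.

Under the white law, let Y use the test $P_2$. Under the $q$th echo law, let her use the test $Q_q$, obtained from $P_2$ by multiplying by $m^2$ every monomial that contains the coordinate of round $t-q$. In all cases
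$$\tilde Q=m^3P_2.$$
By Lemma 2, the joint law of $\mathcal T$ and X's history is the same in all $n+1$ situations.

Condition on $\mathcal T$, and let $t\in\mathcal T$. In Y's coin-tossing rounds, X's signals are fair coins independent of the noise. So by (S1), $f_{W_t}$ is independent of X's actions up to round $t+3n$. We may therefore replace $Q(w_{W_t})$ by $m^2Q(a_{W_t})$ in (10). Each monomial contains two coordinates, which gives
$$\frac1n\sum_{q=0}^{n-1}(P_2-Q_q)=\frac2n(1-m^2)P_2 .$$

Suppose that $\sigma$ has defect at most $\gamma\le\eta$ under all $n+1$ laws. Average (10) over the echo laws and subtract (10) for the white law. Lemma 3, with $k=2$ and $y=a$, gives
$$2\gamma\ge\frac2n\,m^2(1-m^2)\,D.$$
Take $\delta=x_*/(120K)$. Fix $n$ so large that $\rho\le x_*/8$ and $K(2\rho)^2\le K_0x_*^2/8$. For small $\eta$, equation (11) then gives $D\ge\delta K_0x_*^2/(16n)$, a positive constant. Since $1-m^2=4\eta(1-\eta)$, the defect $\gamma$ is at least a constant times $\eta$. Combining this with (5), we obtain our last result.

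**Theorem 4.** *Fix $G,L>0$, $\kappa\in[0,1)$ and $l\in(0,1)$. As $\eta\to0$,*
$$\inf_\sigma\ \sup_\nu\ \operatorname{def}(\sigma,\nu)=\Theta(\eta),$$
*where $\nu$ runs over the admissible laws of rate $\eta$. The memory-one strategies of [3] attain this order. The lower bound already holds for a finite family of laws that share the one-round table of independent errors.*

## VII. Conclusion and Discussion

The exact payoff control found in [3] relies on the independence of errors across rounds. Without it, a finitely dependent noise of arbitrarily small rate can defeat exact pinning and extortion, however much X remembers. For interior baselines and absolutely regular noise, the size of the worst-case loss depends on what X knows. It is of order $\eta$ if he knows only the signal table. If he knows the law of the noise, then
$$\ln\frac1{\mathcal E(\eta)}=\frac{\ln(1/x_*)}{2\eta}\Big(\ln\frac1\eta+O(1)\Big).$$

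The two bounds reach this expression by different routes. Player X can afford about $\ln(1/x_*)/(2\eta)$ decoys, and each gains a factor of order $\eta$. Player Y can hide behind a test of degree about $\ln(1/\eta)/(2\eta)$, and each degree costs her a factor $x_*$.

Several questions remain. Our results concern long-run averages, and the decoy estimator can have very large variance, so the best accuracy at a given horizon or discount factor is not determined here. The law $\nu_\eta$ is tuned and has dependence range of order $\eta^{-4}$, and it would be useful to characterize the laws that still permit exact control. Finally, for strong extortion we have proved a polynomial lower bound but have not found the best exponent.
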